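\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}
\title{A Constant-Factor Approximation for Two-Echelon Star Inventory Routing with Facility Location}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Two-Echelon Star Inventory Routing with Facility Location}
\institute{}
\maketitle

\begin{abstract}
In the Star Inventory Routing Problem with Facility Location (SIRPFL) of Jiao and Ravi, an open depot obtains its goods for free, so clients are independent once the depots are chosen. We study the two-echelon problem, in which each depot pays for the shipments that replenish it, shares them among clients, and may keep stock. It contains facility location, joint replenishment and the one-warehouse multi-retailer problem with stationary order costs. We give a deterministic constant-factor approximation for arbitrary metrics and daily demands, with uncapacitated or capacitated vehicles. We assume that the price of a shipment depends on the depot but not on the day, and that holding costs are monotone at each echelon and do not depend on which depot is used. A client may use several depots. Dropping the assumption on shipment prices, or the independence of holding costs from the depot, makes the problem Set Cover hard.

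The main tool is a rounding theorem for products of metric balls and time intervals. A fractional piercing can be made integral at constant loss by enlarging the balls by a constant factor, with no change to the intervals. It also gives a constant-factor approximation for offline facility location with deadlines or delay.

\keywords{Inventory Routing \and Facility Location \and Joint Replenishment \and Approximation Algorithms.}
\end{abstract}

\section{Introduction}
A distribution network is planned on two time scales. Depots are located once, and deliveries are then scheduled day by day to balance transport against storage. Jiao and Ravi~\cite{JR19} brought these decisions into one approximation problem, the Star Inventory Routing Problem with Facility Location (SIRPFL), in which every delivery is a direct trip from an open depot to a client. In their model, goods appear at an open depot at no cost. Each client therefore uses its nearest depot and follows its own schedule. The improved algorithms of Byrka and Lewandowski~\cite{BL20} are built on this independence.

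Much of the benefit of managing inventory centrally comes from the step that this model leaves out. A depot has to be replenished, and one shipment to it can serve many clients over many days. With a single depot, coordinating these shipments is the classical one-warehouse multi-retailer problem. With a choice of depots it is warehouse-retailer network design~\cite{TS04}, for which a constant-factor approximation is known when demand arrives at a constant rate~\cite{Li13}. We give a constant-factor approximation when demand varies from day to day. A client may now prefer a distant depot that has just been replenished, so the choices of place and time are coupled across all clients.

\subsection{Problem Definitions}
In \emph{Two-Echelon SIRPFL} we are given clients and candidate depots in a finite metric $(V,w)$, where distinct points may be at distance zero, and days $1,\ldots,T$. Each demand point $j$ asks for $d_j>0$ units at client $v_j$ by day $t_j$. Opening depot $i$ costs $f_i\ge0$, paid once. Each \emph{truck} from the supplier to depot $i$ costs $K_i\ge0$ and carries at most $U_0$ units. Each \emph{trip} from depot $i$ to client $v$ costs $w(i,v)$ and carries at most $U$ units. Depots have no capacity limit, and a client may receive trips from different depots.

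Goods for $j$ follow a \emph{route} $(i,r,s)$ with $r\le s\le t_j$. They reach the open depot $i$ on day $r$ and the client on day $s$. If all of $j$ follows this route, its holding cost is $H_j(r,s)\in[0,\infty]$, and a fraction of $j$ pays proportionally. We are given nonincreasing functions $H^1_j,H^2_j$ with values in $[0,\infty]$, and each client is of one of two kinds.
\begin{itemize}
\item At a \emph{depot-stocked} client, $H_j(r,s)=H^1_j(r)+H^2_j(s)$.
\item At a \emph{self-stocked} client, waiting at the depot never helps: $H_j(r,s)\ge H_j(r,r)=H^1_j(r)$ and $H^2_j=0$.
\end{itemize}
No relation between the functions of different demand points is required. The objective is the sum of the facility, supply (truck), routing (trip) and holding costs. We assume that some solution has finite cost.

The usual holding costs have this form. Suppose that storing a unit on the night after day $\tau$ costs $g_\tau\ge0$ at a depot and $h^v_\tau\ge0$ at client $v$. If $h^v_\tau\ge g_\tau$ for all $\tau$, then $v$ is depot-stocked, with
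\[
H^1_j(r)=d_j\sum_{r\le\tau<t_j}g_\tau,\qquad
H^2_j(s)=d_j\sum_{s\le\tau<t_j}(h^v_\tau-g_\tau).
\]
If $h^v_\tau\le g_\tau$ for all $\tau$, then $v$ is self-stocked, with $H^1_j(r)=d_j\sum_{r\le\tau<t_j}h^v_\tau$. The division of clients into two kinds follows Levi et al.~\cite{LRSS08}.

As in~\cite{JR19}, there are three variants. In the \emph{Uncapacitated} one, $U=U_0=\infty$. In the \emph{Capacitated Splittable} one, a demand may be divided among routes and vehicles. In the \emph{Capacitated Unsplittable} one, $d_j\le\min\{U,U_0\}$ and each demand travels on one truck and one trip. SIRPFL is the case in which every $K_i$ is zero, clients are self-stocked, and $H_j(r,s)=\infty$ for $r<s$.

\subsection{Contributions}
\begin{enumerate}
\item We give a deterministic constant-factor approximation for all three variants of Two-Echelon SIRPFL, relative to the natural LP relaxation (Theorem~\ref{thm:main}). To our knowledge it is the first for a model with all four features in the table below. The constant is large (below $15000$), and we do not improve the ratios of the earlier models.

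\begin{center}\small
\begin{tabular}{l|c|c|c|c|l}
 & several & opening & shared & daily & \\
 & depots & costs & orders & demands & ratio\\ \hline
Uncapacitated SIRPFL & yes & yes & no & yes & $12$~\cite{JR19}, $1.488$~\cite{BL20}\\ \hline
One warehouse & no & no & yes & yes & $1.8$~\cite{LRSS08}\\ \hline
Production-distribution & yes & no & yes & yes & $2.77$~\cite{PS18}\\ \hline
Network design & yes & yes & yes & no & $O(1)$~\cite{Li13}\\ \hline
Two-Echelon SIRPFL & yes & yes & yes & yes & $O(1)$, this paper
\end{tabular}
\end{center}

\item We prove a rounding theorem for \emph{cylinders}, which are products of a metric ball and a time interval (Theorem~\ref{thm:pierce}). Its loss does not depend on the metric, the horizon or the number of distance scales.

\item We derive a constant-factor approximation for offline facility location with deadlines or delay, in any metric, with time-independent facility costs and a separate nondecreasing delay function for each request (Corollary~\ref{cor:delay}).

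\item If depots have $M$ different types of holding costs, the ratio is $O(M)$ (Corollary~\ref{cor:types}). If either storage rates or truck costs may depend arbitrarily on both the depot and the day, there is no $o(\log T)$-approximation unless $\mathrm{P}=\mathrm{NP}$ (Theorem~\ref{thm:hard}).
\end{enumerate}

Section~\ref{sect:related} discusses earlier work. Section~\ref{sect:pierce} proves the theorem on cylinders, and Section~\ref{sect:main} uses it to round the LP. Section~\ref{sect:conclusion} lists open problems. The hardness reductions are in the Appendix.

\section{Related Work}\label{sect:related}

{\bf SIRPFL and IRP:} Jiao and Ravi~\cite{JR19} obtained ratios $12$, $24$ and $48$ for the three variants of SIRPFL. Byrka and Lewandowski~\cite{BL20} improved these to $1.488$, $3.236$ and $6.029$. For the inventory routing problem (IRP) with tours from one fixed depot, Bosman and Olver~\cite{BO20} gave an $O(\log\log T)$-approximation. We turn holding costs into time windows using quantiles of the LP solution, as in~\cite{NS16,JR19}. This is a form of the filtering of Lin and Vitter~\cite{LV92}. Our use of anchors to pay for trips comes from~\cite{JR19}.

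{\bf Joint Replenishment:} The single-depot problem is NP-hard even without depot stock~\cite{AJR89}. That case has a $1.791$-approximation~\cite{BBC14}. With depot stock, Levi et al.~\cite{LRSS08} gave a $1.8$-approximation and Stauffer et al.~\cite{SMRG11} a combinatorial $2$-approximation. Both move a tentative delivery to nearby depot orders, as our early and late batches do.

{\bf Location and Inventory:} Teo and Shu~\cite{TS04} introduced warehouse-retailer network design with constant demand rates and one warehouse per retailer. Li et al.~\cite{Li13} approximated it within a constant. The closest work with daily demands is by Pedrosa and Sviridenko~\cite{PS18}. Under their assumptions on distances and holding costs, they give a $2.77$-approximation for a common generalization of facility location and joint replenishment, and a $5$-approximation when retailers also have order costs. Their warehouses are paid for per order, with no opening decision. Facility location with service installation costs~\cite{SSL04} has both opening costs and shared secondary costs, but each client's service, the analogue of its day, is prescribed. We open depots by the primal-dual method of Jain and Vazirani~\cite{JV01}, pruned in order of priority as in~\cite{SSL04,Mah04}.

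{\bf Deadlines and Delay:} Azar and Touitou~\cite{AT19,AT20} studied facility location with deadlines or delay online, and obtained logarithmic competitive ratios in general metrics. Our offline result overlaps with~\cite{PS18} on instances that meet the assumptions of that paper.

{\bf Piercing:} When the metric is a line, cylinders are axis-parallel rectangles. Small $\varepsilon$-nets for rectangles cannot always be drawn from the support of the measure: Pach and Tardos~\cite{PT13} showed that a $\log\log(1/\varepsilon)$ factor can be lost. Our piercing points need not lie in the support. It is well known that rectangles which intersect only by crossing form a comparability graph; see, e.g.,~\cite{CH12}. The new step here is a reduction to crossing families that works in every metric and whose loss does not accumulate over the scales.

\section{Piercing Cylinders}\label{sect:pierce}
Identify day $r$ with the real interval $(r-1,r]$. In this section every interval has the form $(a,b]$ with $a<b$. We are given rational weights $\mu(i,r)\ge0$ for $i\in V$ and $r\le T$, with total $|\mu|$. Spreading $\mu(i,r)$ uniformly over $\{i\}\times(r-1,r]$ makes $\mu$ a measure.

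Let $B(p,R)=\{i\in V:w(p,i)\le R\}$. A \emph{cylinder} $X=(p_X,R_X,I_X)$ has a center in $V$, a radius that is an integer power of $16$ (negative exponents are allowed), and an interval. Its \emph{mass} is $\mu(B(p_X,R_X)\times I_X)$. A pair $(p,\tau)$ \emph{$\lambda$-pierces} $X$ if $\tau\in I_X$ and $w(p,p_X)\le\lambda R_X$. Given cylinders of mass at least $1$, we want to $O(1)$-pierce them all with $O(|\mu|)$ pairs.

In facility location one picks disjoint balls in order of radius, and a large ball uses the facility of a small ball that it meets. This fails for cylinders. A thin, long cylinder may meet many wide, short ones on different days, and its one pair cannot serve them all. Treating each radius separately would charge the same mass once per radius. Instead we shrink the cylinders until a wide one can meet a thin one only if its whole interval lies inside that of the thin one. The pairs can then be shared optimally by a chain decomposition.

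\subsection{Separating Cylinders of Equal Radius}
A family is \emph{separated} if any two members with the same radius $R$ and centers within distance $10R$ have disjoint intervals.

\begin{lemma}\label{lem:separate}
Given cylinders of mass at least $1$, we can find two separated families $\cS_1,\cS_2$ of cylinders of mass at least $1/2$ with the following property. For each given $X$, some $Y\in\cS_1\cup\cS_2$ has $R_Y=R_X$, $I_Y\subseteq I_X$ and $w(p_X,p_Y)\le20R_X$.
\end{lemma}
\begin{proof}
Treat each radius $R$ on its own. Call two cylinders neighbors if their centers are within distance $10R$. Cut each $I_X=(a_X,b_X]$ at a point $m_X$ that halves the mass, obtaining the first and second half of $X$. Scan the cylinders by nondecreasing $b_X$. Keep $X$ unless $I_X$ contains the interval of the second half of a neighbor kept earlier. If $N$ and $X$ are kept neighbors and $N$ was kept first, then $b_N\le b_X$, and so
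\begin{equation}\label{eq:halves}
m_N<a_X.
\end{equation}

Let $\cS_1$ consist of the first halves of the kept cylinders. It is separated by~\eqref{eq:halves}. Let $\cS_2$ consist of the second halves of those kept $N$ for which $(m_N,b_N]$ contains $(a_X,m_X]$ for no kept neighbor $X$. Suppose that the second halves of kept neighbors $N$ and $X$ overlap in time, with $N$ kept first. Then $m_X<b_N$, which with~\eqref{eq:halves} gives $(a_X,m_X]\subseteq(m_N,b_N]$. Thus the second half of $N$ is not in $\cS_2$, and $\cS_2$ is separated.

Every given interval $I_X$ contains $(m_N,b_N]$ for a kept $N$ that is $X$ itself or a neighbor. Either the second half of $N$ is in $\cS_2$, or its interval contains that of a member of $\cS_1$ at a further distance of at most $10R$. \qed
\end{proof}

\subsection{Aligning Cylinders of Different Radii}
We say that $X$ is \emph{close} to $(p,R)$, where $R\le R_X$, if $w(p_X,p)\le2R_X+3R$. Cylinders $X,Y$ with $R_X\ge R_Y$ are close if $X$ is close to $(p_Y,R_Y)$. A family is \emph{crossing} if any two distinct close members $X,Y$ with $R_X\ge R_Y$ and $I_X\cap I_Y\neq\emptyset$ satisfy
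\[
R_X>R_Y\quad\text{and}\quad I_X\subseteq I_Y.
\]
Seen from a smaller scale, the intervals of such a family are laminar.

\begin{lemma}\label{lem:laminar}
Let $X,X'$ belong to a crossing family and have radii at least $16R$. Suppose that $X$ is close to $(p,R)$, that $X'$ is close to $(p',R)$, and that $w(p,p')\le10R$. Then $I_X$ and $I_{X'}$ are disjoint, or one contains the other.
\end{lemma}
\begin{proof}
Assume that $X\ne X'$ and $R_X\ge R_{X'}$. Then
\[
w(p_X,p_{X'})\le2R_X+2R_{X'}+16R\le2R_X+3R_{X'},
\]
so the two cylinders are close. \qed
\end{proof}

Algorithm~\ref{alg:align} builds a crossing family from a separated one, with one round for each radius, largest first. Let $\delta=1/18$. To insert a thin cylinder, we trim its interval so that it does not cut the interval of any close, wider cylinder. Trimming is expensive only if the wider cylinder's interval carries much mass in the thin ball. In that case the wider cylinder can itself be replaced by a thin one. The replacement again has mass at least $\delta$, so the threshold does not decrease from round to round.

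\begin{algorithm}[ht]
\caption{Aligning a separated family $\cS$ of cylinders of mass at least $1/2$}
\label{alg:align}
\begin{algorithmic}[1]
\State $\cA\gets\emptyset$.
\For{each radius $R$ occurring in $\cS$, in decreasing order}
 \State Let $P$ be the set of centers of the members of $\cS$ of radius $R$.
 \State Call $X\in\cA$ \emph{heavy} if, for some $p\in P$, $X$ is close to $(p,R)$ and $(p,R,I_X)$ has mass at least $\delta$. Fix one such $(p,R,I_X)$ as the \emph{substitute} of $X$.
 \State Remove the heavy cylinders from $\cA$. Call the others \emph{survivors}.
 \State Scan the substitutes by nondecreasing interval length. \emph{Accept} one unless its interval meets that of an accepted substitute centered within $10R$ of it.
 \For{each $(p,R,I)\in\cS$}
  \State Let $\mathcal J$ be the intervals of the accepted substitutes centered within $5R$ of $p$.
  \If{no interval of $\mathcal J$ is contained in $I$}
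   \State Cut $I$ at the endpoints of the intervals of $\mathcal J$. Let $I'$ be a part for which $(p,R,I')$ has the largest mass.
   \State Obtain $I''$ from $I'$ by removing $I_X$ for every survivor $X$ that is close to $(p,R)$ and has $I_X\not\subseteq I'$.
   \State Add the \emph{trimmed} cylinder $(p,R,I'')$ to $\cA$.
  \EndIf
 \EndFor
 \State Add each accepted substitute to $\cA$, unless its interval meets that of a trimmed cylinder of this round centered within $5R$ of it.\label{line:add}
\EndFor
\State Output $\cA$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:crossing}
After every round, $\cA$ is a crossing family of cylinders of mass at least $\delta$.
\end{proposition}
\begin{proof}
Assume this at the start of round $R$, when all radii in $\cA$ are at least $16R$. We use the following fact twice. Among pairwise disjoint intervals, at most two meet a given interval without being contained in it, and each of these covers an initial or a final segment of it.

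Substitutes have mass at least $\delta$ by definition. Consider the trimming of $(p,R,I)$. The substitutes that define $\mathcal J$ are centered within $10R$ of each other, so their intervals are disjoint. None is contained in $I$, so $I$ is cut into at most three parts. Hence $(p,R,I')$ has mass at least $1/6=3\delta$, and
\begin{equation}\label{eq:part}
\text{every interval of $\mathcal J$ contains $I'$ or is disjoint from $I'$.}
\end{equation}
By Lemma~\ref{lem:laminar}, the intervals of the survivors close to $(p,R)$ form a laminar family. Its maximal members are disjoint, so $I''$ arises from $I'$ by removing at most two of them from the ends. Survivors are not heavy, so each removal loses mass less than $\delta$. Thus $I''$ is an interval and $(p,R,I'')$ has mass at least $\delta$. Moreover, every interval of this laminar family is contained in $I''$ or disjoint from it.

It remains to check the close pairs that involve a new cylinder.
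\begin{enumerate}
\item A survivor and a trimmed cylinder satisfy the crossing condition, as just shown.
\item Let a survivor $X'$ be close to the substitute $(p,R,I_X)$ of $X$, with $I_{X'}\cap I_X\ne\emptyset$. By Lemma~\ref{lem:laminar}, one interval contains the other. If $I_X\subseteq I_{X'}$, then $X'$ would be heavy. So $I_{X'}\subseteq I_X$.
\item Two close new cylinders are centered within $5R$ of each other, and we need their intervals to be disjoint. For two trimmed cylinders this holds because $\cS$ is separated. For two substitutes it holds by the acceptance rule. For one of each it holds by line~\ref{line:add}. \qed
\end{enumerate}
\end{proof}

\begin{proposition}\label{prop:transfer}
A set of pairs that $4$-pierces every cylinder output by Algorithm~\ref{alg:align} also $14$-pierces every cylinder of $\cS$.
\end{proposition}
\begin{proof}
We argue backwards over the rounds. Suppose that every member of $\cA$ at the end of round $R$ is $4$-pierced. By~\eqref{eq:part}, an accepted substitute left out in line~\ref{line:add} has an interval containing that of a trimmed cylinder centered within $5R$. So all accepted substitutes are $9$-pierced.

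A member of $\cS$ of radius $R$ is either trimmed, or its interval contains that of an accepted substitute centered within $5R$. In both cases it is $14$-pierced.

The interval of a rejected substitute meets the interval, of no greater length, of an accepted one centered within $10R$. By Lemma~\ref{lem:laminar} it contains that interval. So all substitutes are $19$-pierced. A heavy cylinder $X$ has the same interval as its substitute. The pair that pierces the substitute is at distance at most
\[
(2R_X+3R)+19R\le2R_X+\tfrac{22}{16}R_X\le4R_X
\]
from $p_X$. Survivors remain in $\cA$. Hence every member of $\cA$ at the start of the round is $4$-pierced, which continues the induction. \qed
\end{proof}

\begin{proposition}\label{prop:dilworth}
A crossing family of cylinders of mass at least $\delta$ can be $4$-pierced with at most $|\mu|/\delta$ pairs.
\end{proposition}
\begin{proof}
Write $X\prec Y$ if $R_X>R_Y$, $I_X\subseteq I_Y$ and $w(p_X,p_Y)\le4(R_X-R_Y)$. This is a strict partial order. Suppose that the sets $B(p_X,R_X)\times I_X$ and $B(p_Y,R_Y)\times I_Y$ of distinct members intersect, with $R_X\ge R_Y$. Then $w(p_X,p_Y)\le R_X+R_Y$, so the two are close. The crossing condition gives $R_X\ge16R_Y$ and $I_X\subseteq I_Y$, and hence $X\prec Y$.

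An antichain therefore consists of disjoint sets, and has at most $|\mu|/\delta$ members. By Dilworth's theorem~\cite{Dil50}, the family can be partitioned into at most $|\mu|/\delta$ chains. Such a partition is found by bipartite matching~\cite{Ful56}. For a chain $X_1\prec\cdots\prec X_k$, choose any $\tau\in I_{X_1}$. The pair $(p_{X_k},\tau)$ $4$-pierces the whole chain. \qed
\end{proof}

Apply the three propositions to each family of Lemma~\ref{lem:separate}. This uses at most $2\cdot18|\mu|$ pairs, and the enlargement factor is $20+14$. The size of $\cA$ never exceeds $|\cS|$, and Algorithm~\ref{alg:align} creates no new endpoints, so all steps take polynomial time.

\begin{theorem}\label{thm:pierce}
In any finite metric, given a finite family of cylinders of mass at least $1$, one can find in polynomial time at most $36|\mu|$ pairs such that each cylinder is $34$-pierced by one of them.
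\end{theorem}

If the given intervals are unions of whole days, we may replace each time $\tau$ by the day $\lceil\tau\rceil$.

\section{Two-Echelon SIRPFL}\label{sect:main}
We treat the three variants together. In the LP below, $z_i$ represents opening depot $i$, $q_{ir}$ is the number of trucks to $i$ on day $r$, and $y_{ivs}$ is the number of trips from $i$ to $v$ on day $s$. The variable $x^j_{irs}$ is the fraction of $j$ on route $(i,r,s)$. It exists only if $r\le s\le t_j$ and $H_j(r,s)<\infty$. All variables are nonnegative.
\[
\min\ \sum_if_iz_i+\sum_{i,r}K_iq_{ir}+\sum_{i,v,s}w(i,v)y_{ivs}+\sum_{j,i,r,s}H_j(r,s)x^j_{irs}
\]
\begin{alignat}{2}
\text{s.t.}\qquad \sum_{i,r,s}x^j_{irs}&=1&\qquad&\forall j\label{c:serve}\\
\sum_{r,s}x^j_{irs}&\le z_i&&\forall j,i\label{c:open}\\
\sum_sx^j_{irs}&\le q_{ir}&&\forall j,i,r\label{c:truck}\\
\sum_rx^j_{irs}&\le y_{iv_js}&&\forall j,i,s\label{c:trip}\\
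\sum_j\sum_s\frac{d_j}{U_0}\,x^j_{irs}&\le q_{ir}&&\forall i,r\label{c:truckcap}\\
\sum_{j:v_j=v}\sum_r\frac{d_j}{U}\,x^j_{irs}&\le y_{ivs}&&\forall i,v,s.\label{c:tripcap}
\end{alignat}
Constraint~\eqref{c:serve} routes every demand in full. Constraints~\eqref{c:open}--\eqref{c:trip} say that a route needs an open depot, a truck and a trip. The last two constraints express the vehicle capacities, with $d_j/\infty=0$. So this is a relaxation of each variant. Fix any feasible solution, and write $C_f,C_q,C_y,C_h$ for the four terms of its objective, in order.

\subsection{The Rounding Algorithm}
The plan is to let the LP tell each demand how early it may be served, how far away its depot may be, and how much a truck may cost. We then combine the demands of a client into batches, open depots that meet the last two bounds, and use Theorem~\ref{thm:pierce} to share trucks among batches.

By~\eqref{c:serve}, $x^j$ is a probability distribution on routes $(i,r,s)$. We write $\Pr_j$ and $\E_j$ for probability and expectation under it. Let $a_j$ be the latest day with $\Pr_j[r\ge a_j]\ge3/4$, and $b_j$ the latest day with $\Pr_j[s\ge b_j]\ge3/4$. Since $r\le s\le t_j$, we have $a_j\le b_j\le t_j$.

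Let $m_j$ be the smallest distance with $\Pr_j[w(i,v_j)\le m_j]\ge1/2$. Then also $\Pr_j[w(i,v_j)\ge m_j]\ge1/2$. If $m_j>0$, let $R_j$ be the power of $16$ with $m_j\le R_j<16m_j$. If $m_j=0$, let $R_j=R_{\min}$, a fixed power of $16$ such that $71R_{\min}$ is smaller than every positive distance.

A \emph{site} is a pair $\sigma=(v,R)$ that equals $(v_j,R_j)$ for some $j$. We then say that $j$ belongs to $\sigma$. By~\eqref{c:open}, the depots in $B(v,R)$ have total $z$-value at least $1/2$. Let $\kappa_\sigma$ be the smallest number for which the set
\[
N_\sigma=\{\text{depots } i\in B(v,R):K_i\le\kappa_\sigma\}
\]
has total $z$-value at least $1/8$. For $j$ belonging to $\sigma$, call a route \emph{useful} if $i\in B(v,R)$, $K_i\ge\kappa_\sigma$ and $r\ge a_j$. The depots in $B(v,R)$ with $K_i<\kappa_\sigma$ have total $z$-value less than $1/8$. So~\eqref{c:open} gives
\begin{equation}\label{eq:useful}
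\Pr\nolimits_j[\text{useful}]\ge\tfrac12-\tfrac18-\tfrac14=\tfrac18.
\end{equation}

\begin{algorithm}[ht]
\caption{Batches for a site $\sigma$}
\label{alg:batch}
\begin{algorithmic}[1]
\While{some demand point belonging to $\sigma$ is in no batch}
 \State Among these, choose an \emph{anchor} $k$ with the latest $b_k$. Set $s^*\gets b_k$.
 \State Let $G$ be the set of unbatched $j$ belonging to $\sigma$ with $t_j\ge s^*$.
 \State Call $j\in G$ \emph{early} if $\Pr_j[\text{useful and }r\le s^*]\ge1/16$, and \emph{late} otherwise.
 \State Give each early $j$ the window $[a_j,s^*]$ and each late $j$ the window $[s^*,t_j]$.
 \State Form one batch from the early points and one from the late points, omitting an empty batch. Both have \emph{pivot} $s^*$.
 \State Let the window $W_\beta$ of each new batch $\beta$ be the shortest window of its members.
\EndWhile
\end{algorithmic}
\end{algorithm}

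\begin{lemma}\label{lem:batch}
Let $\beta$ be a batch of the site $\sigma=(v,R)$, with pivot $s^*$. Every $j\in\beta$ has $b_j\le s^*\le t_j$ and $W_\beta\subseteq[a_j,t_j]$. Moreover,
\[
\sum_{i\in B(v,R):\,K_i\ge\kappa_\sigma}\ \sum_{r\in W_\beta}q_{ir}\ge\frac1{16}.
\]
The intervals $[b_k,t_k]$ of the anchors of $\sigma$ are pairwise disjoint.
\end{lemma}
\begin{proof}
The choices of $k$ and $G$ give $a_j\le b_j\le s^*\le t_j$. The windows in a batch share the endpoint $s^*$ and lie on the same side of it, so each contains $W_\beta$. By~\eqref{eq:useful}, each member takes a useful route with $r$ in its own window with probability at least $1/16$. Applying~\eqref{c:truck} to the member with the shortest window gives the inequality. Finally, every anchor chosen after $k$ is due before day $b_k$. \qed
\end{proof}

\begin{algorithm}[ht]
\caption{Opening depots}
\label{alg:open}
\begin{algorithmic}[1]
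\State Set $\alpha_\sigma\gets0$ for all sites. No depot is marked.
\For{each site $\sigma$, by nondecreasing radius}
 \If{$N_\sigma$ contains no marked depot}
  \State Call $\sigma$ \emph{active}. Raise $\alpha_\sigma$ until some $i\in N_\sigma$ has $\sum_{\sigma':i\in N_{\sigma'}}\alpha_{\sigma'}=f_i$.
  \State Mark one such $i$.
 \EndIf
\EndFor
\State Scan the marked depots by nondecreasing $K_i$. Open $i$ unless, for some active $\sigma$, the set $N_\sigma$ contains both $i$ and a depot opened earlier.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:open}
For every site $\sigma=(v,R)$, Algorithm~\ref{alg:open} opens a depot $i(\sigma)$ with $w(i(\sigma),v)\le3R$ and $K_{i(\sigma)}\le\kappa_\sigma$.
\end{lemma}
\begin{proof}
By the end of the turn of $\sigma$, some $i\in N_\sigma$ is marked. If $i$ is opened, take $i(\sigma)=i$. Otherwise there are an active site $\sigma'$ and an open depot $i'$ with $i,i'\in N_{\sigma'}$ and $K_{i'}\le K_i$. Depot $i$ was unmarked when the turn of $\sigma'$ began. So $\sigma'$ was processed no later than $\sigma$, and its radius is at most $R$. Hence $w(i,i')\le2R$, and we take $i(\sigma)=i'$. \qed
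\end{proof}

Algorithm~\ref{alg:main} puts the steps together. An \emph{order} is a set of batches sent to one depot on one day. We load each order onto trucks, and each batch onto trips, by filling one vehicle at a time. In the unsplittable variant we start a new vehicle when the next demand does not fit. Any two consecutive vehicles then carry more than one full load. So in every variant, an order of $Q$ units uses at most $1+2Q/U_0$ trucks, and a batch of $Q$ units uses at most $1+2Q/U$ trips.

\begin{algorithm}[ht]
\caption{Rounding for Two-Echelon SIRPFL}
\label{alg:main}
\begin{algorithmic}[1]
\State Form batches by Algorithm~\ref{alg:batch} and open depots by Algorithm~\ref{alg:open}.
\State For each batch of a site $\sigma$ with $\kappa_\sigma=0$, place an order at $i(\sigma)$ on its pivot day.
\For{each integer $c$ such that some site has $2^c\le\kappa_\sigma<2^{c+1}$}
 \State Represent each batch $\beta$ of each such site $(v,R)$ by the cylinder with center $v$, radius $R$ and the days of $W_\beta$ as its interval.
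 \State Set $\mu_c(i,r)=16q_{ir}$ for depots with $K_i\ge2^c$, and $\mu_c=0$ elsewhere.
 \State Apply Theorem~\ref{thm:pierce}. Assign each of these batches to a pair $(p,r)$ that $34$-pierces its cylinder.
 \For{each pair $(p,r)$ to which a batch is assigned}
  \State Let $\sigma'$ be a site of smallest radius among those of its batches.
  \State Place one order for all its batches, at depot $i(\sigma')$ on day $r$.
 \EndFor
\EndFor
\State Deliver each batch from the depot of its order. If the order is on day $r$ and the pivot is $s^*$, deliver on day $\max\{r,s^*\}$ to a depot-stocked client and on day $r$ to a self-stocked client.
\end{algorithmic}
\end{algorithm}

By Lemma~\ref{lem:batch}, the cylinders of iteration $c$ have $\mu_c$-mass at least $1$, so Theorem~\ref{thm:pierce} applies. Each batch $\beta$ is ordered on a day of $W_\beta$, so the same lemma shows that all demands arrive on time. We now bound the four costs.

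\begin{proposition}
The holding cost of Algorithm~\ref{alg:main} is at most $4C_h$.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:batch}, $j$ reaches its depot no earlier than day $a_j$. If its client is depot-stocked, it is delivered no earlier than day $b_j$. Otherwise it is delivered on the day of the order. In both cases it pays at most $H^1_j(a_j)+H^2_j(b_j)$. By the choice of these days, $\Pr_j[r\le a_j]>1/4$ and $\Pr_j[s\le b_j]>1/4$. Monotonicity gives
\[
H^1_j(a_j)+H^2_j(b_j)\le4\,\E_j[H^1_j(r)+H^2_j(s)]\le4\,\E_j[H_j(r,s)].
\]
Summing over $j$ proves the claim. \qed
\end{proof}

\begin{proposition}
The routing cost of Algorithm~\ref{alg:main} is at most $14342\,C_y$.
\end{proposition}
\begin{proof}
Consider a batch of the site $\sigma=(v,R)$. If $\kappa_\sigma=0$, its depot is within $3R$ of $v$. Otherwise it is assigned to a pair $(p,r)$ and served from $i(\sigma')$, where $\sigma'=(v',R')$ and $R'\le R$. Its trips have length at most
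\[
w(v,p)+w(p,v')+w(v',i(\sigma'))\le34R+34R'+3R'\le71R.
\]
In particular, trips for sites of radius $R_{\min}$ have length zero. We omit these sites and their demand points from the sums below. Each anchor creates at most two batches, so the routing cost is at most
\begin{equation}\label{eq:routing}
71\Big(2\sum_{\text{anchors }k}R_k+2\sum_j\frac{d_j}{U}R_j\Big).
\end{equation}

For an anchor $k$ of $(v,R)$, we have $\Pr_k[w(i,v)\ge m_k\text{ and }s\ge b_k]\ge1/4$ and $m_k>R/16$. By~\eqref{c:trip},
\[
\sum_{i:\,w(i,v)>R/16}\ \sum_{s=b_k}^{t_k}y_{ivs}\ge\frac14.
\]
The anchors of a site have disjoint intervals, so each $y_{ivs}$ is charged at most once for each radius $R<16w(i,v)$. These radii sum to at most $\frac{16}{15}\cdot16w(i,v)$. Hence $\sum_kR_k\le4\cdot\frac{256}{15}C_y\le69C_y$.

For the second sum, $R_j<16m_j\le32\,\E_j[w(i,v_j)]$. By~\eqref{c:tripcap},
\[
\sum_j\frac{d_j}{U}R_j\le32\sum_j\frac{d_j}{U}\,\E_j[w(i,v_j)]\le32C_y.
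\]
So~\eqref{eq:routing} is at most $71(138+64)C_y=14342\,C_y$. \qed
\end{proof}

\begin{proposition}
The supply cost of Algorithm~\ref{alg:main} is at most $2336\,C_q$.
\end{proposition}
\begin{proof}
Orders for sites with $\kappa_\sigma=0$ are free. Iteration $c$ places at most $36|\mu_c|$ orders, and by Lemma~\ref{lem:open} each of their trucks costs less than $2^{c+1}$. One truck for every order therefore costs at most
\[
\sum_c2^{c+1}\cdot576\sum_{i:\,K_i\ge2^c}\sum_rq_{ir}\le576\sum_{i,r}4K_iq_{ir}=2304\,C_q.
\]
To pay for the other trucks, charge $2d_j/U_0$ trucks to each demand point $j$. If $j$ belongs to $\sigma$, each of them costs at most $2\kappa_\sigma$. By~\eqref{eq:useful}, $\kappa_\sigma\le8\,\E_j[K_i]$. The total charge is at most $32\sum_j\frac{d_j}{U_0}\E_j[K_i]$, which is at most $32C_q$ by~\eqref{c:truckcap}. \qed
\end{proof}

\begin{proposition}
The facility cost of Algorithm~\ref{alg:main} is at most $8C_f$.
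\end{proposition}
\begin{proof}
Algorithm~\ref{alg:open} maintains $\sum_{\sigma:i\in N_\sigma}\alpha_\sigma\le f_i$ for all $i$, with equality for marked depots. A site with $\alpha_\sigma>0$ is active, so $N_\sigma$ contains at most one open depot. Therefore
\[
\sum_{i\text{ open}}f_i\le\sum_\sigma\alpha_\sigma\le8\sum_\sigma\alpha_\sigma\sum_{i\in N_\sigma}z_i\le8\sum_if_iz_i,
\]
as claimed. \qed
\end{proof}

The LP has polynomial size, and the numbers of sites, batches and iterations are each at most the number of demand points. Rounding an optimal LP solution gives our main result.

\begin{theorem}\label{thm:main}
Consider the Uncapacitated, Capacitated Splittable or Capacitated Unsplittable Two-Echelon SIRPFL, with day-independent truck costs, depot-independent holding costs, and every client depot-stocked or self-stocked. Algorithm~\ref{alg:main} rounds any feasible LP solution, in deterministic polynomial time, to a solution of cost at most
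\[
8C_f+2336\,C_q+14342\,C_y+4C_h.
\]
In particular, each variant has a constant-factor approximation.
\end{theorem}

\subsection{Two Consequences}
Suppose first that the depots are partitioned into $M$ types. The holding cost functions, and the kind of each client, may depend on the type of the depot used.

\begin{corollary}\label{cor:types}
With $M$ types of depots, each variant has an $O(M)$-approximation. If every client and depot has its own constant storage rate, and the depot rates lie in $[g,\gamma g]$ for some $g>0$, each variant has an $O(1+\log\gamma)$-approximation.
\end{corollary}
\begin{proof}
Solve the LP with the type-dependent holding costs. Assign each $j$ to a type that it uses with probability at least $1/M$, and condition $x^j$ on that type. For each type, these distributions and the values $Mz,Mq,My$ at its depots form a feasible LP solution for the demand points assigned to it. The $M$ solutions together cost at most $M$ times the LP optimum. Round each by Theorem~\ref{thm:main}.

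For the second claim, round each depot rate up to $g$ times a power of two. This at most doubles the cost of any solution and leaves at most $1+\lceil\log_2\gamma\rceil$ types. \qed
\end{proof}

In \emph{facility location with delay}~\cite{AT19,AT20}, each request has a location, an arrival time, and a nonnegative, nondecreasing cost for waiting. A deadline is a waiting cost that jumps from zero to infinity. At any moment one may pay $K_i$ to open facility $i$ for that moment only and serve pending requests from it, each paying its distance to $i$. In the offline problem all requests are known in advance.

\begin{corollary}\label{cor:delay}
Offline facility location with deadlines or delay, with time-independent facility costs $K_i$, has a constant-factor approximation in every finite metric.
\end{corollary}
\begin{proof}
An opening can be moved back to the latest arrival among the requests that it serves, so only arrival times matter. Take these times, in reverse order, as the days. Make each request a self-stocked client with one demand point $j$, due at its arrival time. Let $H^1_j(r)$ be its waiting cost if served at time $r$, and let $H_j(r,s)=\infty$ for $r<s$. With all $f_i=0$, this is an equivalent instance of Uncapacitated Two-Echelon SIRPFL. \qed
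\end{proof}

\section{Conclusion}\label{sect:conclusion}
Depot location, shared replenishment, depot stock and direct deliveries can be planned together within a constant factor under the cost assumptions of Theorem~\ref{thm:main}. The interaction between distance scales and time windows is handled entirely by Theorem~\ref{thm:pierce}, which may be useful for other problems that combine a metric with deadlines.

We have not optimized the constants, and a ratio close to those of the special cases will probably need new ideas. We also leave open whether a constant ratio is possible with three or more echelons, with each client restricted to a single depot, or with constant depot storage rates of unbounded spread.

\begin{thebibliography}{99}
\bibitem{AJR89} Arkin, E., Joneja, D., Roundy, R.: Computational complexity of uncapacitated multi-echelon production planning problems. Oper. Res. Lett. 8(2), 61--66 (1989)
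\bibitem{AT19} Azar, Y., Touitou, N.: General framework for metric optimization problems with delay or with deadlines. In: FOCS (2019)
\bibitem{AT20} Azar, Y., Touitou, N.: Beyond tree embeddings -- a deterministic framework for network design with deadlines or delay. In: FOCS (2020)
\bibitem{BBC14} Bienkowski, M., Byrka, J., Chrobak, M., Je\.z, \L., Nogneng, D., Sgall, J.: Better approximation bounds for the joint replenishment problem. In: SODA, pp. 42--54 (2014)
\bibitem{BO20} Bosman, T., Olver, N.: Improved approximation algorithms for inventory problems. In: IPCO, pp. 91--103 (2020)
\bibitem{BL20} Byrka, J., Lewandowski, M.: Concave connection cost facility location and the star inventory routing problem. arXiv:1912.00770 (2019)
\bibitem{CH12} Chan, T.M., Har-Peled, S.: Approximation algorithms for maximum independent set of pseudo-disks. Discrete Comput. Geom. 48(2) (2012)
\bibitem{Dil50} Dilworth, R.P.: A decomposition theorem for partially ordered sets. Ann. Math. 51(1), 161--166 (1950)
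\bibitem{DS14} Dinur, I., Steurer, D.: Analytical approach to parallel repetition. In: STOC (2014)
\bibitem{Ful56} Fulkerson, D.R.: Note on Dilworth's decomposition theorem for partially ordered sets. Proc. Amer. Math. Soc. 7, 701--702 (1956)
\bibitem{JV01} Jain, K., Vazirani, V.V.: Approximation algorithms for metric facility location and $k$-median problems using the primal-dual schema and Lagrangian relaxation. J. ACM 48(2), 274--296 (2001)
\bibitem{JR19} Jiao, Y., Ravi, R.: Inventory routing problem with facility location. In: WADS, pp. 452--465 (2019). arXiv:1905.00148
\bibitem{LRSS08} Levi, R., Roundy, R., Shmoys, D., Sviridenko, M.: A constant approximation algorithm for the one-warehouse multiretailer problem. Manag. Sci. 54(4), 763--776 (2008)
\bibitem{Li13} Li, Y., Shu, J., Wang, X., Xiu, N., Xu, D., Zhang, J.: Approximation algorithms for integrated distribution network design problems. INFORMS J. Comput. 25(3) (2013)
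\bibitem{LV92} Lin, J.H., Vitter, J.S.: $\varepsilon$-approximations with minimum packing constraint violation. In: STOC (1992)
\bibitem{Mah04} Mahdian, M.: Facility location and the analysis of algorithms through factor-revealing programs. Ph.D. thesis, MIT (2004)
\bibitem{NS16} Nagarajan, V., Shi, C.: Approximation algorithms for inventory problems with submodular or routing costs. Math. Program. 160, 225--244 (2016)
\bibitem{PT13} Pach, J., Tardos, G.: Tight lower bounds for the size of epsilon-nets. J. Amer. Math. Soc. 26(3) (2013)
\bibitem{PS18} Pedrosa, L.L.C., Sviridenko, M.: Integrated supply chain management via randomized rounding. INFORMS J. Comput. 30(1) (2018)
\bibitem{SSL04} Shmoys, D.B., Swamy, C., Levi, R.: Facility location with service installation costs. In: SODA (2004)
\bibitem{SMRG11} Stauffer, G., Massonnet, G., Rapine, C., Gayon, J.P.: A simple and fast 2-approximation algorithm for the one-warehouse multi-retailers problem. In: SODA (2011)
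\bibitem{TS04} Teo, C.P., Shu, J.: Warehouse-retailer network design problem. Oper. Res. 52(3), 396--408 (2004)
\end{thebibliography}

\appendix
\section{Costs That Depend on Both Depot and Day}
In Set Cover we are given sets $S_1,\ldots,S_m$ whose union is $\{1,\ldots,n\}$, and seek the fewest sets with the same union. For every fixed $\varepsilon>0$, it is NP-hard to approximate within $(1-\varepsilon)\ln n$~\cite{DS14}.

\begin{theorem}\label{thm:hard}
Suppose that either truck costs or nightly depot storage rates may depend arbitrarily on both the depot and the day. Then Uncapacitated Two-Echelon SIRPFL has no polynomial-time $o(\log T)$-approximation unless $\mathrm{P}=\mathrm{NP}$, even with one client and all distances zero.
\end{theorem}
\begin{proof}
In both reductions, each set $S_i$ becomes a depot with $f_i=1$, and the client needs one unit on every day. Call an element uncovered if it lies in the set of no open depot.
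\begin{enumerate}
\item For truck costs, take $T=n$. A truck to depot $i$ on day $e$ costs $0$ if $e\in S_i$, and $1$ otherwise. Storage costs $1$ per unit and night everywhere. A cover of size $k$ gives a solution of cost $k$. Conversely, if $e$ is uncovered, then either a truck of cost $1$ arrives on day $e$, or the unit due on day $e$ is stored on the preceding night at cost $1$.

\item For storage rates, take $T=n^2$, with a block of $n$ consecutive days for each element. Every truck costs $1/n$. Storage costs $1/n$ per unit and night, except that it is free at depot $i$ between two days of the block of any $e\in S_i$. A cover of size $k$ gives a solution of cost $k+1$, with one truck at the start of each block. Conversely, let $t$ be a day in the block of an uncovered element. Either a truck arrives on day $t$, or the unit due on day $t$ is stored on the preceding night. Each costs $1/n$, so the block costs at least $1$.
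\end{enumerate}
In both cases the charges for different elements are disjoint. Adding one set for each uncovered element thus turns a solution of cost $C$ into a cover of size at most $C$. A $\rho$-approximation therefore gives a $2\rho$-approximation for Set Cover. Since $\log T\le2\log n$, the theorem follows. \qed
\end{proof}

\end{document}
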